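# Almost Every Analytic Activation Approximates Rational Functions at a Cube-Root Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how large a smooth-activation network with bounded weights must be to approximate a fixed rational function to error $\varepsilon$. Tang and Townsend gave an upper bound of $O(\log^2(1/\varepsilon))$ for GELU, and a lower bound of $\Omega(\log(1/\varepsilon))$ for targets that become steeper as $\varepsilon\to0$. We prove that for almost every analytic activation and every fixed non-affine rational target, the answer is $\Theta(\log^{1/3}(1/\varepsilon))$. The upper bound holds for every activation that is analytic and non-affine on some interval, including GELU, SiLU, Mish and tanh. The lower bound holds at every depth, with probability one, after an arbitrarily small random analytic perturbation of any of these activations. It gives an exponential separation between rational networks and generic smooth networks on a single analytic target.

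## 1. Introduction

The choice of activation determines which operations a network can perform cheaply. A rational network multiplies and divides exactly. A network built from GELU or SiLU has to imitate these operations, usually by a finite difference whose weights diverge as the error tends to zero. If the weights must stay bounded, accuracy has to be paid for with size. That price measures the advantage of rational activations.

Tang and Townsend [1] showed that GELU networks of size $O(\log^2(1/\varepsilon))$ approximate a rational function on $[-1,1]$. They also showed that bounded-weight GELU networks need size $\Omega(\log(1/\varepsilon))$ for the target $\varepsilon/(x^2+\varepsilon)$. Their lower bound uses the fact that this target has curvature of order $1/\varepsilon$, so it says nothing about a target such as $x^2$ or $1/(1+x^2)$. It leaves open whether the advantage persists for a fixed rational function, and how large it is.

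We answer both questions for almost every analytic activation: the best error at size $W$ is $\exp(-\Theta(W^3))$. In our construction the three factors of $W$ have separate sources.

1. Depth amplifies a signal by $e^{\Theta(W)}$, so the computation can run at scale $h=e^{-\Theta(W)}$.
2. A subnetwork with the symmetry of a regular $N$-gon, where $N=\Theta(W)$, confines the error to a power series in one quantity of size about $h^N$.
3. A further $\Theta(W)$ coefficients cancel the first $N$ terms of that series, leaving an error of about $h^{N^2}$.

The lower bound shows that no architecture does better for a typical activation, even if its weights are chosen with full knowledge of that activation.

### Contributions.

- We approximate every fixed rational function, and in particular multiplication, by bounded-weight networks of size $O(\log^{1/3}(1/\varepsilon))$. This applies to all standard smooth activations.
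- We prove the matching lower bound for almost every analytic activation, simultaneously for all non-affine rational targets and all architectures.
- We extend both bounds to targets computed by full rational networks.

## 2. Related Work

Telgarsky [2] and Boullé, Nakatsukasa and Townsend [3] compared rational and ReLU networks. The closest work to ours is [1], which extends that comparison to smooth activations. ReLU networks approximate $x^2$ with size $O(\log(1/\varepsilon))$ [4], and counting linear pieces shows that this is optimal. For smooth activations, finite differences give constant size with diverging weights [5, 6]. The square block of [1] uses Richardson extrapolation and has size $O(\log(1/\varepsilon))$. Huang and Zhang [7] reach size $O(\log\log(1/\varepsilon))$ with bounded weights by designing an algebraic activation that satisfies an exact identity. Our lower bound shows that such activations are exceptional.

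Lower bounds based on covering numbers or VC dimension, such as [8, 9], concern the worst member of a large class of targets. We instead fix the target and vary the activation. Our notion of "almost every" follows the prevalence of Hunt, Sauer and Yorke [10]. Kaloshin and Hunt [11] combined random analytic perturbations, Newton interpolation and discretization to count periodic orbits, and our lower bound follows that general plan. We know of no earlier lower bound of order a power of $\log(1/\varepsilon)$ for a fixed rational target and analytic networks of unrestricted depth.

The construction uses several classical tools: trading weight magnitude for depth [12], Newton iteration with increasing precision [13], the invariants of the dihedral group, and Hua's identity, which expresses a square through reciprocals.

## 3. Bounded-Weight Networks

A *$\sigma$-network* is a directed acyclic graph of inputs and units. Each unit forms an affine combination $z$ of its predecessors and returns either $\sigma(z)$ or $z$. We call these *$\sigma$-units* and *linear units*. The last unit gives the output. The *size* is the number of weights and biases, with one bias counted for every unit. For GELU, SiLU and Softplus, linear units can be eliminated because $\sigma(z)-\sigma(-z)=z$.

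A network is *$B$-bounded* if all its parameters lie in $[-B,B]$, and *bounded* if $B=1$. By repeated doubling, a bounded network can multiply by or add a constant $c$ using size $O(\log(2+|c|))$. Any fixed $B\ge1$ therefore gives the same sizes up to a constant factor. We write $\operatorname{size}_\sigma(f,\varepsilon)$ for the least size of a bounded $\sigma$-network within $\varepsilon$ of $f$ in the uniform norm on $[-1,1]^d$. Rational targets always have a denominator with no zero on this cube.

An activation $\sigma_0:\mathbb R\to\mathbb R$ is *admissible* if it extends holomorphically, with bounded derivative, to a strip $|\operatorname{Im}z|<a_0$. We may assume $a_0\le\frac12$. Examples are the exact and tanh forms of GELU, SiLU, Mish, Softplus, the sigmoid and tanh. For $0<\eta\le1$ define

$$
\sigma_\xi(z)=\sigma_0(z)+\eta\sum_{j\ge0}2^{-j}\xi_j\,t(z)^j,\qquad t(z)=\frac{z}{\sqrt{1+z^2}},\tag{1}
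$$

where the $\xi_j$ are independent and uniform on $[-1,1]$. Since $|t|\le1$ on the strip, $\sigma_\xi$ is admissible and lies within $2\eta$ of $\sigma_0$ there. A property holds for *almost every analytic activation* if, for every admissible $\sigma_0$ and every $\eta$, it holds for $\sigma_\xi$ with probability one. The activation is drawn once and used in every $\sigma$-unit. The architecture and weights may depend on the draw.

## 4. Our Theoretical Results

### 4.1 Approximation of Rational Functions by Smooth Activations

We start with the upper bound, which involves no randomness.

**Theorem 4.1 (Cube-root approximation).** *Let $\sigma$ be real analytic and non-affine on some open interval, and let $R$ be a rational function on $[-1,1]^d$. Then, as $\varepsilon\to0$,*

$$
\operatorname{size}_\sigma(R,\varepsilon)=O\bigl(\log^{1/3}(1/\varepsilon)\bigr).
$$

*If $R>0$, the same bound holds for $\sqrt R$.*

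The proof is in Appendix A. Its main component is a network of size $O(N)$ that evaluates $u^2+v^2-1$ to about $N^3$ bits when $(u,v)$ is already very close to the unit circle. Fourteen copies of this network turn rough approximations into an accurate square, and we obtain the rough approximations recursively.

### 4.2 A Matching Lower Bound

**Theorem 4.2 (Lower bound for fixed targets).** *Let $\sigma_0$ be admissible. There is a constant $C=C(\sigma_0)$ such that, for each $0<\eta\le1$, the following holds with probability one. For every non-affine rational function $R$ on $[-1,1]$ there is a $W_0$ such that, for all $W\ge W_0$ and $B\ge1$, every $B$-bounded $\sigma_\xi$-network $F$ of size at most $W$ satisfies*

$$
\|F-R\|_\infty\ \ge\ \eta^{33}(2B)^{-CW^3}.\tag{2}
$$

*The same holds with probability one for any prescribed non-affine target in $C^3([-1,1])$. For a prescribed target, a given $B$, and $W$ above a threshold independent of $\eta$ and $B$, the probability that some network violates (2) is at most $(2B)^{-W}$.*

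The proof is in Appendix B. We show that the output of a network with nonzero curvature depends on its activation in $4W$ independent directions, with sensitivity at least $\eta(2B)^{-O(W^3)}$. The $W$ weights cannot compensate for a random change in all of these directions.

Since $\sigma_\xi$ is almost surely non-affine, the two theorems combine.

**Theorem 4.3 (Cube-root law).** *For almost every analytic activation $\sigma$, every non-affine rational function $R$ on $[-1,1]$ satisfies*

$$
\operatorname{size}_\sigma(R,\varepsilon)=\Theta\bigl(\log^{1/3}(1/\varepsilon)\bigr).
$$

### 4.3 Lifting Scalar Results to Full Networks

The first statement below uses the normalization of [1, Appendix C].

**Theorem 4.4 (Network-level bounds).**

1. *Let $f$ be a rational network on $[-1,1]^d$ with $U$ nodes in $M$ layers and $E$ affine parameters. Suppose each node computes $r(a^\top x+b)$, where $\|a\|_1+|b|\le1$ and $r:[-1,1]\to[-1,1]$ is $L$-Lipschitz. Suppose also that $r=P_1/P_2$, with $P_2\ge1$ on $[-1,1]$ and all degrees and coefficient magnitudes at most $m$. For $\sigma$ as in Theorem 4.1 and $0<\varepsilon<1$,*

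$$
\operatorname{size}_\sigma(f,\varepsilon)=O_{\sigma,m}\bigl(E+U\log^{1/3}(2S_M/\varepsilon)\bigr),\qquad S_M=\sum_{j<M}L^j.
$$

2. *For almost every analytic activation $\sigma$, every non-affine rational function $f$ on $[-1,1]^d$ satisfies $\operatorname{size}_\sigma(f,\varepsilon)=\Theta(\log^{1/3}(1/\varepsilon))$.*

The proof is in Appendix C.

### 4.4 Implications

The $\Omega(\log(1/\varepsilon))$ lower bound of [1] cannot hold for any fixed rational target. It depends on poles that approach the interval. On fixed non-affine rational targets, every standard smooth activation is polynomially more efficient than ReLU, even with bounded weights.

An exponential advantage of rational networks nevertheless survives against generic activations, and it needs no kinks or nearby poles. Rational networks approximate $\sqrt{2+x}$ on $[-1,1]$ with size $O(\log\log(1/\varepsilon))$ by Newton's iteration. For almost every analytic activation, the required size is $\Theta(\log^{1/3}(1/\varepsilon))$.

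The words "almost every" cannot be removed. The activation $1/(1+z^2)$ is admissible and is itself a rational target. The activation $\sqrt{1+z^2}-1$ is also admissible, and the construction of [7] uses it to square with size $O(\log\log(1/\varepsilon))$. Such exceptions are fragile. Taking $\eta=\varepsilon^{1/66}$ in (2) shows that a perturbation which vanishes with $\varepsilon$ already forces size $\Omega(\log^{1/3}(1/\varepsilon))$ with high probability.

## 5. Limitations, weaknesses and future work

Our upper bound applies to GELU and SiLU themselves, but our lower bound applies only to their random perturbations. Whether these two particular activations are exceptional remains open. We also do not claim that rational networks approximate the perturbed activations efficiently. The results are asymptotic and assume exact real arithmetic. The construction has large constants and relies on cancellation, and we make no claim that training would find it.

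## Appendix A. Smooth Network Approximation of Rational Functions

This appendix proves Theorem 4.1 in five steps. We (1) reproduce Taylor expansions at small arguments, (2) build two networks with dihedral symmetry, (3) combine them into a block that measures the defect from a circle, (4) reduce reciprocals and square roots to squares, and (5) use the circle block to raise the precision of squaring. All networks are bounded. Constants may depend on $\sigma$, and $C$ may change from line to line.

### Step 1: Taylor expansions at small arguments

Choose $z_0$ such that $\sigma$ is analytic near $z_0$ and $\sigma''(z_0)\ne0$. The constant-size network

$$
\mu(a,b)=\frac{\sigma(z_0+a+b)-\sigma(z_0+a)-\sigma(z_0+b)+\sigma(z_0)}{\sigma''(z_0)}
$$

is symmetric in $a$ and $b$ and vanishes on both axes. Hence $\mu(a,b)=ab(1+e(a,b))$ for a convergent power series $e$ with $e(0,0)=0$.

For $f=\sum f_{ij}a^ib^j$ put $\|f\|=\sum|f_{ij}|r^{i+j}$, where $0<r\le\frac12$ is fixed so that $\|e\|\le\frac12$. This norm is submultiplicative and bounds $|f|$ on $|a|,|b|\le r$. If $\|f\|,\|g\|\le r$, then

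$$
\mu(f,g)=fgV\quad\text{with}\quad\|V\|,\|V^{-1}\|\le2,\qquad\text{and so}\qquad\|\mu(f,g)\|\le r.\tag{3}
$$

In particular, $|\mu(a,b)|\le2|a||b|\le r$ for complex numbers with $|a|,|b|\le r$.

**Lemma A.1.** *Let $k,D\ge1$ be integers and let $f$ be a real power series with $\|f\|\le1$. There is a network $H$ of size $O(kD)$ such that*

$$
|H(a,b)-f(a,b)|\le C^{kD}\bigl(|a|^k+|b|^D\bigr)\qquad\text{on }[-r,r]^2.
$$

*Proof.* Set $M_{00}=1$, $M_{10}=a$ and $M_{01}=b$. Define the remaining approximate monomials by

$$
M_{i+1,0}=\mu(a,M_{i0}),\qquad M_{i,j+1}=\mu(b,M_{ij}).
$$

By (3), $|M_{ij}|\le(2|a|)^i(2|b|)^j$, and $M_{ij}$ is $M_{i0}$ times a series of norm at most $1$. It follows that $aM_{ij}$ is $M_{i+1,0}$ times a series of norm at most $2$. Likewise, $bM_{ij}$ is $M_{i,j+1}$ times such a series.

Any series $g$ can be written as $c+ag_1+bg_2$ with $|c|+r\|g_1\|+r\|g_2\|=\|g\|$. Therefore

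$$
gM_{ij}=cM_{ij}+\tilde g_1M_{i+1,0}+\tilde g_2M_{i,j+1},\qquad|c|+\|\tilde g_1\|+\|\tilde g_2\|\le\tfrac2r\|g\|.
$$

Starting from $fM_{00}$, apply this rule once to each index $(i,j)$ with $i<k$ and $j<D$, in lexicographic order, collecting terms after each application. The result is

$$
f=\sum_{i<k,\,j<D}c_{ij}M_{ij}+g_*M_{k0}+\sum_{i<k}g_iM_{iD},
$$

where the $c_{ij}$ are real and the norms of all coefficients sum to at most $(2/r)^{kD}$.

Let $H$ be the first sum. The error bound follows from the bound on $|M_{ij}|$. To compute $H$, form the $M_{ij}$, sum them with weights $(r/2)^{kD}c_{ij}\in[-1,1]$, and multiply once by $(2/r)^{kD}$. ∎

### Step 2: Two networks with dihedral symmetry

Let $N=2^\ell\ge4$. Call a function *controlled* if it is holomorphic and bounded by $e^{CN}$ on the polydisc of radius $e^{-CN}$ about the origin, and is real at real points. Here $C$ is independent of $N$.

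By Cauchy's estimates, derivatives of controlled functions are controlled. So are their compositions with controlled maps that vanish at the origin. A controlled map that fixes the origin and has identity Jacobian there has a controlled local inverse. Indeed, its Jacobian is within $\frac12$ of the identity on a polydisc of radius $e^{-C'N}$, so the contraction mapping theorem applies.

**Lemma A.2.** *There are networks $A,Y:\mathbb R^2\to\mathbb R$ of size $O(N)$, and controlled functions $\Phi,\Psi$ vanishing at the origin, such that for $|p|\le e^{-CN}$,*

$$
A(p)=\Phi\bigl(|p|^2,Y(p)\bigr),\qquad|p|^2=\Psi\bigl(A(p),Y(p)\bigr),\qquad|Y(p)|\le(4|p|)^N.
$$

*Proof.* For $p=(u,v)$ and $j\in\mathbb Z/N$, put

$$
t_j=u\cos\frac{2\pi j}N+v\sin\frac{2\pi j}N=\frac{\omega^{-j}w+\omega^jw'}2,
$$

where $\omega=e^{2\pi i/N}$, $w=u+iv$ and $w'=u-iv$. Define $A_0=\frac2N\sum_j\mu(t_j,t_j)$.

Next form the binary tree whose vertices at level $m$ are the residues modulo $2^m$, for $0\le m\le\ell$. The children of a residue are its two lifts. Place $t_j$ at leaf $j$, apply $\mu$ at every internal vertex, and let $Y_0$ be the value at the root. Both networks have size $O(N)$, and $|Y_0|\le(2|p|)^N$ for $|p|\le r$.

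Regard $w$ and $w'$ as independent complex variables. By (3), $A_0$ and $Y_0$ are holomorphic and bounded by $1$ for $|w|,|w'|<r$. The substitutions $(w,w')\mapsto(\omega w,\omega^{-1}w')$ and $(w,w')\mapsto(w',w)$ permute the leaves by $j\mapsto j-1$ and $j\mapsto-j$. These permutations are automorphisms of the tree. Since $\mu$ is symmetric, both $A_0$ and $Y_0$ are exactly invariant.

An invariant polynomial is a linear combination of terms $(ww')^i(w^{Nj}+w'^{Nj})$. It is therefore a polynomial in

$$
\rho=ww',\qquad y=w^N+w'^N.
$$

Every pair with $|\rho|,|y|\le(r/4)^N$ comes from some $(w,w')$ with $|w|,|w'|\le r/2$. This is because $w^N$ and $w'^N$ are the roots of $T^2-yT+\rho^N$, and these have modulus at most $|y|+|\rho|^{N/2}$. The homogeneous expansions of $A_0$ and $Y_0$ converge uniformly for such $(w,w')$. Hence both are controlled functions of $(\rho,y)$.

We now find their linear terms in $(\rho,y)$. The lowest homogeneous part of $Y_0$ in $(w,w')$ is $\prod_jt_j$. It has degree $N\ge4$, and its coefficient of $w^N$ is $2^{-N}\omega^{-N(N-1)/2}=-2^{-N}$. So the linear term of $Y_0$ is $-2^{-N}y$. The quadratic part of $A_0$ is $\frac2N\sum_jt_j^2=\rho$. So its linear term is $\rho+cy$, where $c$ is real and $|c|\le e^{CN}$.

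Set $Y=-2^NY_0$ and $A=A_0-cY$, at an additional cost of $O(N)$. The maps $(\rho,y)\mapsto(\rho,Y)$ and $(\rho,y)\mapsto(A,Y)$ fix the origin and have identity Jacobian there. Their controlled inverses give $\Phi$ and $\Psi$, since $\rho=|p|^2$ and $|y|\le2|p|^N$ for real $p$. ∎

### Step 3: Measuring the defect from a circle

**Lemma A.3.** *Fix an integer $k\ge2$. For every $N=2^\ell\ge4$ there is a network $Q$ of size $O_k(N)$ with the following property. If $p\in\mathbb R^2$ and $q=|p|^2-1$ satisfies $|q|\le1$, then*

$$
|Q(p)-q|\le|q|^k+2^{-N^3}.
$$

*Proof.* Let $h=e^{-\gamma N}$, where $\gamma$ is a large constant chosen last. The other constants in this proof may depend on $k$, but not on $\gamma$ or $N$. Define

$$
\psi(b)=\Phi(h^2,b),\qquad f(a,b)=\Psi\bigl(a+\psi(b),b\bigr).
$$

These are controlled functions of $(a,b,h^2)$ that vanish at the origin. For large $\gamma$, they are therefore holomorphic and bounded by $\frac14$ on $|a|,|b|\le r_1=e^{-C_1N}$. After their arguments are scaled by $r_1/(2r)$, Cauchy's estimates show that they have norm at most $1$.

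Apply Lemma A.1 with $D=N$, setting $a=0$ in the case of $\psi$. Undoing the scaling costs size $O(N)$. We obtain networks $H_0$ and $H$ of size $O_k(N)$ such that, for real $|a|,|b|\le r_1/2$,

$$
|H_0(b)-\psi(b)|\le(e^{C_2N}|b|)^N,\qquad|H(a,b)-f(a,b)|\le(e^{C_2N}|a|)^k+(e^{C_2N}|b|)^N.
$$

Evaluate $A$ and $Y$ at $hp$, and define

$$
Q(p)=h^{-2}H\bigl(A-H_0(Y),\,Y\bigr)-1.
$$

To bound the error, put $E=A-\psi(Y)=\Phi(h^2|p|^2,Y)-\Phi(h^2,Y)$. Lemma A.2 gives

$$
f(E,Y)=h^2|p|^2,\qquad|E|\le e^{CN}h^2|q|,\qquad|Y|\le(8h)^N.
$$

The first argument of $H$ differs from $E$ by at most $\beta=(8e^{C_2}h)^{N^2}$. For large $\gamma$, all arguments lie in the stated domains and $\beta\le1$. Since $f$ is $e^{CN}$-Lipschitz there,

$$
|Q(p)-q|\le h^{-2}e^{C_3N}\bigl(h^{2k}|q|^k+\beta\bigr).
$$

The first term is at most $|q|^k$ once $\gamma\ge C_3$. The logarithm of the second is

$$
-\gamma N^3+2\gamma N+C_3N+(C_2+\log8)N^2.
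$$

For a sufficiently large fixed $\gamma$, this is at most $-N^3$ for all $N\ge4$. Multiplication by $h^{-2}$ then costs $O_k(N)$. ∎

### Step 4: Reciprocals and square roots from squares

Let $T(n)=\operatorname{size}_\sigma(x^2,2^{-n})$. This is nondecreasing, and it is finite because $h^{-2}\mu(hx,hx)\to x^2$ uniformly as $h\to0$. Put

$$
S(n)=\sum_{j\ge0,\ 2^j\le n}T(2^j).
$$

By an *expression* we mean a fixed function on a compact set, built from the coordinates by finitely many affine combinations, products, and reciprocals or square roots of strictly positive quantities.

**Lemma A.4.** *Every expression can be approximated within $2^{-n}$ by a network of size at most $C\,S(Cn)$. The constant depends only on $\sigma$ and the expression.*

*Proof.* By scaling and polarization, a product on a fixed bounded set can be computed within $2^{-n}$ with size $O(T(n+C))$.

Now consider $s^{-1/2}$ on a compact interval in $(0,\infty)$. The Newton map $G(s,y)=y(3-sy^2)/2$ satisfies

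$$
|G(s,y)-s^{-1/2}|\le K|y-s^{-1/2}|^2\qquad\text{whenever }|y-s^{-1/2}|\le1,
$$

for some constant $K\ge1$. Let $\delta_j=2^{-2^j}/(2K)$. Polynomial approximation and approximate products give a fixed network with error at most $\delta_0$. Given an approximation with error $\delta_j$, evaluate $G$ within $\delta_{j+1}/2$. The new error is at most $K\delta_j^2+\delta_{j+1}/2=\delta_{j+1}$. This step costs $O(T(2^{j+c}))$ for a fixed integer $c$. Stopping when $2^j\ge n$ gives total size at most $C\,S(Cn)$.

Finally, $1/s=(s^{-1/2})^2$ and $\sqrt s=s\cdot s^{-1/2}$. Each operation in an expression is Lipschitz near the compact range of its exact arguments. It therefore suffices to perform every operation within $2^{-n-C}$ on a slightly larger range. ∎

### Step 5: Raising the precision of the square

**Lemma A.5.** *There is a constant $C_*$ with the following property. For every integer $k\ge2$ there are $C_k$ and $n_k$ such that*

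$$
T(n)\le C_kn^{1/3}+C_*S(C_*n/k)\qquad\text{for all }n\ge n_k.\tag{4}
$$

*Proof.* Since $(x-2)^2=x(x+1)-5x+4$, it suffices to approximate $x(x+1)$ on $[1,3]$. Consider

$$
a=\frac1x,\qquad b=\frac1{x+1},\qquad X=x(x+1).
$$

Each of the three pairs $(\alpha,\beta)=(x,a),\ (x+1,b),\ (X,a-b)$ has product $1$. The five quantities $x$, $X$ and $(\alpha+\beta)/2$ lie in $[0,12]$. For each of these quantities $s$, call $\sqrt{169-s^2}$ its *companion*.

Let $m=\lceil2n/k\rceil$ and $\delta=2^{-m}$. By Lemma A.4, we can compute $a$, $b$, $X$ and the five companions within $\delta$. For $n\ge k$ this costs at most $C_*S(C_*n/k)$. These eight expressions do not involve $k$, so neither does $C_*$.

From now on, $a$, $b$ and $X$ denote the computed values. The residuals

$$
e_1=xa-1,\qquad e_2=(x+1)b-1,\qquad e_3=X(a-b)-1
$$

are $O(\delta)$. Direct expansion verifies the following exact form of Hua's identity:

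$$
x(x+1)=X+X\bigl(x(e_1-e_2)+e_1\bigr)-x(xe_3+e_3).\tag{5}
$$

Let $N\ge4$ be the least power of two with $N^3\ge km$. After constant rescalings, the block of Lemma A.3 evaluates $u^2+v^2-169$ or $u^2+v^2-168$ with error $O_k(\delta^k)$, provided that the value is $O_k(\delta)$ and $n$ is large. We use it in two ways.

*Measuring a residual.* For one of the pairs $(\alpha,\beta)$, let $s_\pm=(\alpha\pm\beta)/2$, and let $v$ be the computed companion of $s_+$. Then

$$
\alpha\beta-1=\bigl[s_+^2+v^2-169\bigr]-\bigl[s_-^2+v^2-168\bigr].
$$

Both brackets are $O(\delta)$, so two blocks give the residual with error $O_k(\delta^k)$.

*Multiplying a small number.* Let $s\in\{x,X\}$ have computed companion $v$, and let $\zeta=O_k(\delta)$. Then

$$
4s\zeta=\bigl[(s+\zeta)^2+v^2-169\bigr]-\bigl[(s-\zeta)^2+v^2-169\bigr].
$$

Both brackets are $O_k(\delta)$, so two blocks give $s\zeta$ with error $O_k(\delta^k)$. The result is again $O_k(\delta)$.

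The right side of (5) needs three residuals and four such products. Fourteen blocks therefore compute it with error $O_k(\delta^k)=O_k(2^{-2n})$, which is at most $2^{-n}$ for large $n$. Their total size is $O_k(N)=O_k(n^{1/3})$. ∎

**Proof of Theorem 4.1.** Fix an integer $k>\max(C_*,1)$ with $5C_*(C_*/k)^{1/3}\le\frac12$. Choose $K\ge2C_k$ such that $T(n)\le Kn^{1/3}$ for $1\le n<n_k$. Let $n\ge n_k$, and assume that this bound holds below $n$. Since $\sum_{j\ge0}2^{-j/3}<5$, inequality (4) gives

$$
T(n)\le C_kn^{1/3}+5C_*K(C_*n/k)^{1/3}\le Kn^{1/3}.
$$

By induction, $T(n)$ and $S(n)$ are $O(n^{1/3})$. The denominator of $R$ has constant sign on the cube, so $R$ is an expression. So is $\sqrt R$ when $R>0$. Lemma A.4 completes the proof. ∎

**Remark.** Skip connections are not essential. The networks $A_0$ and $Y_0$ can be arranged in layers with total size $O(N)$. Every other routine can be run sequentially while storing an absolutely bounded number of values. Carrying those values through linear units multiplies the cost of each subroutine by an absolute constant. Thus (4) keeps its form for strictly layered networks, with $C_*$ still independent of $k$.

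## Appendix B. Fundamental Limits for Almost Every Activation

This appendix proves Theorem 4.2. Fix $W$ and $B\ge1$. Unless stated otherwise, constants depend only on $\sigma_0$.

Consider a scalar-input architecture with at most $W$ parameters $\theta$, each in $[-B,B]$. Write $F$ for its output with activation $\sigma=\sigma_\xi$, and $z_i(x)$ for the pre-activations of its $\sigma$-units. Add an auxiliary offset $u_i$ to the output of each $\sigma$-unit, and set

$$
\lambda_i(x)=\frac{\partial F}{\partial u_i}\Big|_{u=0}.
$$

Primes on $F$, $z_i$ and $\lambda_i$ denote derivatives in $x$.

### Step 1: Derivative bounds and two identities

**Lemma B.1.** *There is a constant $C_0$ such that $\Gamma=(2B)^{C_0W}$ satisfies $\Gamma\ge100W$ and has the following properties whenever all $\xi_j\in[-1,1]$.*

- *We have $|\sigma_\xi''|\le\Gamma$ on $\mathbb R$.*
- *For $x\in[-1,1]$ and $u=0$, the functions $F$ and $z_i$ are bounded by $\Gamma$. So are their derivatives of order at most four in $(x,\theta,u,\xi)$, taken along directions of supremum norm at most one.*

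*Proof.* For complex $\xi$ with all $|\xi_j|\le2$, formula (1) gives $|\sigma_\xi'(z)|\le C$ and $|\sigma_\xi(z)|\le C(1+|z|)$ on the strip. Cauchy's estimates then give

$$
|\sigma_\xi^{(j)}|\le j!\,C^j\quad\text{on }\mathbb R,\qquad j\ge1.\tag{6}
$$

Order the units topologically. At a real point, one plus the sum of the moduli of the outputs grows by a factor of at most $CB$ with each unit. All values are therefore at most $(CB)^W$.

Now change every variable by a complex amount of modulus at most $s\le1$. Let $\Delta_i$ be the sum of the moduli of the changes in the pre-activations and outputs of the first $i$ units. As long as the pre-activations stay in the strip,

$$
\Delta_i\le CB\,\Delta_{i-1}+(CB)^{W+1}s.
$$

For $s=(2B)^{-C'W}$ with $C'$ large, induction shows that they do stay in the strip. All values are thus holomorphic and bounded by $(2B)^{CW}$ on this polydisc. Cauchy's estimates prove the claim. ∎

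For any variation $\varphi$ of the activation,

$$
\frac{d}{ds}F_{\sigma+s\varphi}(x)\Big|_{s=0}=\sum_i\lambda_i(x)\,\varphi(z_i(x)).\tag{7}
$$

This holds because, to first order, the variation adds the offset $s\varphi(z_i)$ at unit $i$. We also have

$$
F''(x)=\sum_i\lambda_i(x)\,\sigma''(z_i(x))\,z_i'(x)^2.\tag{8}
$$

Indeed, $(\sigma(z_i))''=\sigma'(z_i)z_i''+\sigma''(z_i)(z_i')^2$. The second derivatives of the outputs therefore solve the same linearized network equations, with source $\sigma''(z_i)(z_i')^2$ at unit $i$.

### Step 2: Curvature forces sensitivity to the activation

Set $D=4W$ and $K=3WD=12W^2$. Let

$$
\Lambda=\bigl\lceil\Gamma^{C_1W^2}/\eta\bigr\rceil,
$$

where $C_1$ is a sufficiently large constant.

**Lemma B.2.** *Suppose $\|F''\|_\infty\ge1/\Gamma$. There are $x_1,\dots,x_D\in[-1,1]$ such that the Jacobian of*

$$
(\xi_0,\dots,\xi_{K-1})\longmapsto\bigl(F''(x_1),\dots,F''(x_D)\bigr)
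$$

*at the given $\xi$ has a right inverse of Euclidean operator norm at most $\Lambda$.*

Different units may have nearly equal pre-activations and may nearly cancel one another. The proof avoids separating the units by using their total contribution (8).

*Proof.* **Choice of points.** Choose $x_0$ with $|F''(x_0)|\ge1/\Gamma$, and an interval $I\subset[-1,1]$ of length $\Gamma^{-4}$ containing it. Then $|F''|\ge1/(2\Gamma)$ on $I$. Call unit $i$ *fast* if $|z_i'(x_0)|\ge2\Gamma^{-3}$, and *slow* otherwise. Throughout $I$, fast units satisfy $|z_i'|\ge\Gamma^{-3}$ and slow units satisfy $|z_i'|\le3\Gamma^{-3}$.

Put $\gamma=\Gamma^{-11}$. Choose $x_1,\dots,x_D\in I$ successively so that the sets

$$
Z_m=\{z_i(x_m):i\text{ is fast}\}
$$

are at mutual distance greater than $3\gamma$. This is possible because each fast $z_i$ is monotone on $I$. Each earlier point and each pair of fast units exclude a set of length at most $6\gamma\Gamma^3$. The total excluded length is at most $6DW^2\gamma\Gamma^3<|I|$.

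**Localized variations.** Let $\chi_m$ be the indicator of the $\gamma$-neighborhood of $Z_m$, convolved with $K+1$ copies of the uniform probability density on $[-\gamma/(K+1),\gamma/(K+1)]$. Then $\chi_m$ is a $C^K$ function with values in $[0,1]$. It equals $1$ on $Z_m$ and vanishes outside the $2\gamma$-neighborhood of $Z_m$. Moreover,

$$
|\chi_m^{(j)}|\le\bigl((K+1)/\gamma\bigr)^j\le\Gamma^{13j},\qquad j\le K.\tag{9}
$$

Define $\varphi_m$ by $\varphi_m''=\chi_m\sigma''$ and $\varphi_m(0)=\varphi_m'(0)=0$. The support of $\chi_m$ has measure at most $4W\gamma$. Hence $|\varphi_m'|\le\gamma\Gamma^2$ and $|\varphi_m|\le\gamma\Gamma^3$ on $[-\Gamma,\Gamma]$.

By (7), the first variation of $F''(x_l)$ in the direction $\varphi_m$ is

$$
J_{lm}=\sum_i\Bigl[\lambda_i''\varphi_m(z_i)+(2\lambda_i'z_i'+\lambda_iz_i'')\varphi_m'(z_i)+\lambda_i\sigma''(z_i)(z_i')^2\chi_m(z_i)\Bigr]_{x=x_l}.
$$

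The first two terms contribute at most $4W\gamma\Gamma^4$ in total. In the third term, every fast unit has $\chi_m(z_i(x_l))$ equal to $1$ if $l=m$ and to $0$ otherwise. The sum of $|\lambda_i\sigma''(z_i)(z_i')^2|$ over the slow units is at most $9W\Gamma^{-4}$.

By (8), every entry of $J-\operatorname{diag}(F''(x_l))$ therefore has modulus at most $\Gamma^{-2}$. This matrix has operator norm at most $D\Gamma^{-2}\le1/(4\Gamma)$. It follows that $J$ is invertible and $\|J^{-1}\|\le4\Gamma$.

**Replacement by polynomials in $t$.** The $m$th column of $J$ depends only on $\varphi_m$, $\varphi_m'$ and $\varphi_m''$ at the points $z_i(x_l)$. There are at most $WD$ such points. Let $p_m$ be the Hermite interpolant that matches $\varphi_m\circ t^{-1}$ and its first two derivatives at the distinct points among the $t(z_i(x_l))$. Then $\deg p_m<K$, and $p_m\circ t$ produces the same column of $J$.

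By (6) and (9), the $j$th derivative of $\varphi_m$ is at most $j!\,\Gamma^{C(j+1)}$ on $[-\Gamma,\Gamma]$ for $j\le K$. The interval $t([-\Gamma,\Gamma])$ is at distance at least $\Gamma^{-3}$ from $\pm1$. On that interval, Cauchy's estimates give a bound of the same form for $t^{-1}(\tau)=\tau/\sqrt{1-\tau^2}$. Faà di Bruno's formula then gives one for $\varphi_m\circ t^{-1}$.

In Newton's form of $p_m$, the $j$th divided difference is consequently at most $\Gamma^{C(j+1)}$, however close the nodes are. The coefficients of the $j$th Newton basis polynomial have absolute sum at most $2^j$. Thus the coefficients of $p_m$ have absolute sum at most $\Gamma^{CK}$.

Let $P$ be the $K\times D$ matrix whose $(j,m)$ entry is $2^j/\eta$ times the coefficient of $\tau^j$ in $p_m$. By (1), the Jacobian times $P$ equals $J$. So $PJ^{-1}$ is a right inverse, and its norm is at most $\Lambda$ when $C_1$ is large. ∎

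### Step 3: One network is unlikely to be accurate

**Lemma B.3.** *Fix the architecture and $\theta$. Let $f\in C^2([-1,1])$ satisfy $\|f''\|_\infty\ge2/\Gamma$, and let $0<\delta\le1/\Gamma$. Then*

$$
\mathbb P\bigl(\|F''-f''\|_\infty\le\delta\bigr)\le(\Lambda^4\delta)^D.
$$

*Proof.* Condition on the $\xi_j$ with $j\ge K$, and let $\Sigma\subset[-1,1]^K$ be the event in question. Divide $[-1,1]^K$ into cubes of side $\Lambda^{-2}$. Consider a cube $\mathcal Q$ that contains a point $\xi^*\in\Sigma$.

Lemma B.2 applies at $\xi^*$. Fix the points it provides, and set $G(\xi)=(F''(x_l))_{l\le D}$. The range $V$ of the right inverse has dimension $D$, and $|dG(\xi^*)v|\ge|v|/\Lambda$ for all $v\in V$. By Lemma B.1, $dG$ varies over $\mathcal Q$ by at most $\sqrt{KD}\,\Gamma\Lambda^{-2}\le1/(2\Lambda)$ in operator norm. Hence any $\xi,\tilde\xi\in\Sigma\cap\mathcal Q$ with $\xi-\tilde\xi\in V$ satisfy

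$$
\frac{|\xi-\tilde\xi|}{2\Lambda}\le|G(\xi)-G(\tilde\xi)|\le2\sqrt D\,\delta.
$$

Each slice of $\Sigma\cap\mathcal Q$ parallel to $V$ thus has volume at most $(4\sqrt D\Lambda\delta)^D$. The projection of $\mathcal Q$ onto $V^\perp$ has volume at most $(\sqrt K\Lambda^{-2})^{K-D}$. By Fubini's theorem and $K=3WD$,

$$
\frac{\operatorname{vol}(\Sigma\cap\mathcal Q)}{\operatorname{vol}(\mathcal Q)}\le\bigl(4\sqrt D\,K^{3W/2}\Lambda^3\delta\bigr)^D\le(\Lambda^4\delta)^D.
$$

Summing over the cubes proves the lemma. ∎

### Step 4: All networks and all rational targets

**Proof of Theorem 4.2.** Let $\mathcal F$ be a family of targets with three properties:

- It is bounded in $C^3([-1,1])$.
- It satisfies $\inf_{f\in\mathcal F}\|f''\|_\infty>0$.
- For some $d_0$ and all small $\delta$, it contains a $\delta$-net for the seminorm $\|f''\|_\infty$ with at most $\delta^{-d_0}$ elements.

Set $\delta=\Lambda^{-10}$. Take $W\ge d_0$ large enough that the net exists and that every $f\in\mathcal F$ satisfies $\|f''\|_\infty\ge2/\Gamma$ and $\|f'''\|_\infty\le\Gamma$. The threshold for $W$ does not depend on $B$ or $\eta$.

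Suppose that some $B$-bounded network $F$ of size at most $W$ and some $f\in\mathcal F$ satisfy

$$
\|F-f\|_\infty\le\Lambda^{-33}.\tag{10}
$$

Take a one-sided second difference of $F-f$ with step $s=\Lambda^{-11}$. It shows that within distance $2s$ of any point there is a point where $|F''-f''|\le4s$. The third-derivative bounds then give $\|F''-f''\|_\infty\le4s+4\Gamma s\le\delta$.

Round each parameter toward zero to a multiple of $\delta/\Gamma$, and replace $f$ by a nearest element of the net. By Lemma B.1, the rounded network and the new target satisfy $\|F''-f''\|_\infty\le3\delta$.

There are at most $2^{CW^2}$ architectures, and each has at most $(3B\Gamma/\delta)^W$ rounded parameter vectors. This gives at most $\Lambda\delta^{-W}$ rounded networks. The net has at most $\delta^{-W}$ elements. Neither list depends on $\xi$. By Lemma B.3, the probability that (10) holds for some $F$ and $f$ is at most

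$$
\Lambda\,\delta^{-2W}(3\Lambda^4\delta)^{4W}=\Lambda\,(81\Lambda^{-4})^W\le\Lambda^{-W}\le(2B)^{-W}.
$$

Since $\Lambda^{-33}\ge\eta^{33}(2B)^{-CW^3}$, this is the stated probability bound for $\mathcal F$.

These probabilities are summable over $W$ and $B\in\{1,2,4,\dots\}$. By the Borel–Cantelli lemma, almost surely (2) holds throughout $\mathcal F$ for all large $W$ and all such $B$. Rounding $B$ up to a power of two and doubling $C$ covers every $B\ge1$.

A single non-affine $C^3$ function forms a family of the required kind. For each positive integer $m$, so does the set of quotients $R=P_1/P_2$ with degrees and coefficient magnitudes at most $m$, with $P_2\ge1$ on $[-1,1]$, and with $\|R''\|_\infty\ge1/m$. This set is a Lipschitz image in $C^3$ of a bounded subset of $\mathbb R^{2m+2}$. These countably many families contain every non-affine rational target, which completes the proof. ∎

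## Appendix C. Approximation of Full Rational Networks

**Proof of Theorem 4.4.** For the first statement, regard $P_1(x)/P_2(x)$ as one expression in $x$ and the coefficients. Its domain is the compact set on which $|x|\le1$, the coefficients have magnitude at most $m$, and $P_2(x)\ge1$. Appendix A then approximates every activation $r$ within $\delta\le\frac12$ using size $O_{\sigma,m}(\log^{1/3}(1/\delta))$. Dividing the approximant by $1+\delta$ keeps its values in $[-1,1]$ and leaves an error of at most $2\delta$.

Replace every node in this way. All pre-activations remain in $[-1,1]$. As in [1, Appendix C], the largest error $\epsilon_j$ in layer $j$ satisfies $\epsilon_{j+1}\le L\epsilon_j+2\delta$, with $\epsilon_0=0$. Taking $\delta=\varepsilon/(2S_M)$ gives the stated accuracy and size.

For the second statement, the upper bound is Theorem 4.1. Since $f$ is not affine, its restriction to some segment in the cube is a non-affine rational function of one variable. Restricting a bounded network to that segment adds $d$ linear units and $2d$ parameters, all in $[-1,1]$. Theorem 4.2 applies simultaneously to all such restrictions and gives the lower bound. ∎
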